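# Simplex Pivots in Tame Cones: from Basis Exchange to Hyperbolic Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Pataki's simplex-type method for cone-LP's, the step length is computed inside the current face of the cone. We ask which cones allow this when a single extreme ray enters. They are exactly the cones whose faces are the flats of a matroid, and for two large classes we show that this combinatorial condition forces a determinant. Let $K$ be a proper cone whose longest chain of faces has length $n\ge3$. Assume either that $K$ is tame (for instance, semialgebraic) and has no two-dimensional face, or that $K$ is semialgebraic and the union of its extreme rays has an irreducible Zariski closure of dimension at least $\dim K/(n-1)$. Then $K$ allows this linesearch if and only if it is the hyperbolicity cone of a polynomial of degree $n$ for which all extreme rays have rank one. In that case $K$ has a self-concordant barrier with the optimal parameter $n$. The bounds on $n$ and on the dimension are sharp.

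## 1 Introduction

A cone-LP is a problem of the form

$$\begin{array}{ll} Min & cx\\ s.t. & x\in K\\ & Ax=b\end{array}\qquad (P)$$

with $K$ a closed convex cone. Pataki [15] extended the simplex method to such problems. At a basic solution $x$ with minimal face $F$, he writes a feasible direction as $u+g$, with $u\in\operatorname{lin}F$ and $g\in K$. For suitable cones, the step along an extreme direction ends exactly when $x+\alpha u$ leaves $F$. His two main examples are:

- The nonnegative orthant, where this rule is the ratio test of linear programming (LP).
- The semidefinite cone, where it is an eigenvalue problem whose order is the rank of $x$.

Both cones also have a determinant, namely $\prod x_i$ and $\det x$, whose logarithm drives interior-point methods. The two features appear unrelated. The first concerns the incidence of faces, and the second is algebraic.

The suitable cones are specified in [15] by a condition called Property 1, and the class is not described further. That paper also sets out to isolate the geometry behind the success of the simplex method. This leads to three questions:

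1. What does the linesearch in the current face require of the face lattice?
2. Which cones meet this requirement?
3. Must such a cone have a determinant?

We require the linesearch to work only when $g$ spans an extreme ray. This is weaker than Property 1, and we call the resulting cones *pivot cones*. The first question has a short answer: the extreme rays must satisfy the basis exchange axiom.

Our main result, Theorem 3.3, answers the other two for the two classes named in the abstract. In these classes the pivot cones are exactly the rank-one generated hyperbolicity cones. No symmetry, self-duality or matrix representation is assumed. In the first class, $K$ is not even assumed to be semialgebraic.

One direction is known in substance. Hyperbolic polynomials give rise to matroids and polymatroids [4], [5], [6], and rank-one generated hyperbolicity cones were studied by Ito and Lourenço [11]. Their spectrahedral counterparts were studied by Hildebrand [10] and classified by Blekherman, Sinn and Velasco [3]. These works start from a polynomial or a matrix pencil, whereas we have to construct one.

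The closest work that starts from the face lattice concerns the more restrictive *modular* lattices. Following Barker [1], Labardini-Fragoso, Neumann-Coto and Takane [13] considered convex bodies with an irreducible modular face lattice. They showed that such a body is strictly convex, or has dimension 8, 14 or 26, or admits a face-preserving homeomorphism to a base of a Hermitian semidefinite cone. In incidence geometry, Veronese varieties of projective planes have related axiomatic characterizations [12]. Without modularity, two lines in a plane need not meet, and there is no projective space to coordinatize.

We use instead classical tools for secant varieties: Terracini's lemma, tangential projections, and their relation to the second fundamental form (see [17]). Convexity lets us prove that the last tangential projection is a quadric. We then integrate these quadrics to a form of degree $n$, and show that it is hyperbolic.

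Section 2 collects notation and the results we quote. Section 3 proves the main theorem and shows that its bounds are sharp. Section 4 draws the consequences for the linesearch and for barrier methods.

## 2 Preliminaries

Throughout, $K$ is a *proper* cone in $V=\mathbb R^N$: it is closed, convex and pointed, with nonempty interior. Its dual cone is $K^*$. We write $\operatorname{ri}$ for relative interior and $\operatorname{lin}$ for linear hull.

The smallest face containing $x$ is $\operatorname{face}(x)$, and the smallest face containing $F$ and $g$ is $F\vee g$. If $x\in\operatorname{ri}F$, then $x+g\in\operatorname{ri}(F\vee g)$. The *rank* of $K$ is the largest $n$ for which there is a chain of faces $\{0\}=F_0\subsetneq\dots\subsetneq F_n=K$. An *extreme vector* is a nonzero vector on an extreme ray, and $X$ is the set of extreme vectors. The derivative in direction $v$ is $D_v$.

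**Tame sets.** Fix an o-minimal expansion of the real field, and call its definable sets *tame*. Semialgebraic sets are tame. For a suitable expansion, so are all sets defined by polynomials, exponentials, logarithms and real powers. We use the following facts [7].

- A tame set has the same dimension as its closure. A full-dimensional tame subset of a tame manifold has interior points, and a dense one contains an open dense subset.
- If all nonempty fibers of a tame map have dimension at most (at least) $k$, then the dimension of its domain is at most (at least) $k$ plus that of its image.
- The points near which a tame set $S$ is a $C^2$ manifold are dense in $S$. The remaining points form a set of dimension less than $\dim S$.
- The image of a tame manifold under a tame $C^1$ map has dimension equal to the maximal rank of the map.

**Hyperbolic polynomials.** A real form $h$ is *hyperbolic* with respect to $e$ if $h(e)\ne0$ and $h(te-x)$ has only real roots for every $x\in V$. These roots are the *eigenvalues* of $x$. The *hyperbolicity cone* $\Lambda$ consists of the vectors with nonnegative eigenvalues. It is convex, and it is the closure of the component of $\{h\neq0\}$ containing $e$.

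The number of nonzero eigenvalues of $x$ is its *$h$-rank*. It equals $\deg_t h(e+tx)$ and does not depend on $e\in\operatorname{int}\Lambda$. It is constant on the relative interior of each face of $\Lambda$, and smaller on the relative boundary [16]. It is also subadditive on $\Lambda$ [5]. A pointed $\Lambda$ is *rank-one generated* if its extreme vectors have $h$-rank one.

Put
$$\Delta_{pq}h=D_ph\,D_qh-h\,D_pD_qh .$$
We need the following consequence of Brändén's stability criterion [4, Theorem 5.6].

**Theorem 2.1** *Let $b_1,\dots,b_N$ be a basis of $V$, and $h$ a nonzero real form with $D_{b_i}^2h=0$ and $\Delta_{b_ib_j}h\ge0$ on $V$ for all $i,j$. Then $h$ is hyperbolic with respect to $\sum b_i$.*

**Tangent spaces.** Let $M$ be a $C^2$ submanifold of $V\setminus\{0\}$ that is invariant under positive scaling. Its tangent space $T_p$ at $p$ contains $p$. Its *second fundamental form* is the quadratic map $B_p:T_p\to V/T_p$ such that
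$$p'\equiv t^2B_p(v)+o(t^2)\pmod{T_p}\qquad\text{whenever } p'=p+tv+o(t)\in M. \tag{2.1}$$

The *dual variety* of an irreducible complex algebraic cone $Z$ is the closure of the set of functionals that annihilate the tangent space at some smooth point of $Z$. It is irreducible, and its own dual is $Z$ [8].

## 3 Geometry

### 3.1 Pivots and basis exchange

A feasible solution $x$ of $(P)$ with $F=\operatorname{face}(x)$ is basic if and only if $\ker A\cap\operatorname{lin}F=\{0\}$ [15, Theorem 3.2]. An *elementary direction* at $x$ is a pair $(u,g)$ with $u\in\operatorname{lin}F$, $g\in X\setminus F$ and $A(u+g)=0$.

**Definition 3.1** *$K$ is a* pivot cone *if for all $A$ and $b$, every basic solution $x$, every elementary direction $(u,g)$ at $x$, and every $\alpha\geq0$,*
$$x+\alpha(u+g)\in K\iff x+\alpha u\in \operatorname{face}(x).$$

**Lemma 3.2** *The following are equivalent.*

1. *$K$ is a pivot cone.*
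2. *If $F$ is a face, $g\in X\setminus F$, $y\in\operatorname{lin}F$ and $y+g\in K$, then $y\in F$.*
3. *If $F$ is a face and $g\in X\setminus F$, then no face lies strictly between $F$ and $F\vee g$.*

**Proof** Clearly 2 implies 1. For the converse, take $x\in\operatorname{ri}F$ and $u=y-x$. Choose $A$ with kernel $\mathbb R(u+g)$, and put $b=Ax$. Then $x$ is basic because $g\notin\operatorname{lin}F$. Now take $\alpha=1$.

Assume 2, and suppose $F\subsetneq E\subsetneq F\vee g$. Then $g\notin E$. For $x\in\operatorname{ri}F$, $z\in E\setminus F$ and small $\epsilon>0$ we have $x-\epsilon z+g\in K$. Applying 2 to $E$ gives $x-\epsilon z\in K$, so $z\in F$, a contradiction.

Finally, suppose that 2 fails for $F,g,y$. Take $x\in\operatorname{ri}F$ and $t>0$ such that $y+tx$ lies on the relative boundary of $F$. Let $E=\operatorname{face}(y+tx)$. The face $E\vee g$ contains $(y+g)+tx$, hence $x$. Thus $E\subsetneq F\subsetneq E\vee g$, and 3 fails. □

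Condition 2 is Pataki's Property 1 with the entering face restricted to a ray. Condition 3 says that the face lattice is *geometric*, that is, the lattice of flats of a matroid on the extreme rays.

We use the standard properties of geometric lattices [2, Chapter IV]. The rank $\rho$ of faces satisfies $\rho(F\vee g)=\rho(F)+1$ for $g\in X\setminus F$. Every proper face is an intersection of maximal proper faces. Since those are exposed, all faces are exposed. A $j$-tuple $R$ of extreme vectors is *independent* if the face $F_R$ that it generates has rank $j$. For subtuples of an independent tuple, $F_R\cap F_{R'}=F_{R\cap R'}$.

Write $\rho(x)=\rho(\operatorname{face}(x))$. Subtracting from $x$ the largest possible multiple of any extreme vector of $\operatorname{face}(x)$ lowers $\rho(x)$. Hence in a pivot cone of rank $n$,
$$\Sigma_j:=\{x\in K:\rho(x)\le j\}=\{\text{sums of at most $j$ extreme vectors}\},\qquad \Sigma_{n-1}=\partial K. \tag{3.1}$$

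**Theorem 3.3** *Let $K\subset\mathbb R^N$ be a proper cone of rank $n\ge3$. Assume that one of the following holds.*

*(a) $K$ is tame and has no face of dimension two.*

*(b) $K$ is semialgebraic, the Zariski closure of $X$ is irreducible, and $(n-1)\dim X\ge N$.*

*Then $K$ is a pivot cone if and only if it is a rank-one generated hyperbolicity cone. In that case the hyperbolic polynomial $h$ can be chosen of degree $n$, and $\rho$ equals the $h$-rank on $K$.*

**Remark 3.4** By (3.1), every tame pivot cone satisfies $(n-1)\dim X\ge N-1$. So the inequality in (b) excludes only the case of equality. A point whose minimal face is nonpolyhedral has infinitely many decompositions in (3.1). The inequality therefore holds whenever such points form a subset of $\partial K$ of positive surface measure.

The "if" part needs neither (a) nor (b). Passing from $F$ to $F\vee g$ raises the $h$-rank by at most one, and every strict inclusion of faces raises it by at least one. This gives condition 3 of Lemma 3.2, and also the equality of the two ranks.

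In Sections 3.2–3.5 we assume that $K$ is a pivot cone of rank $n\geq 3$ satisfying (a) or (b), and we construct $h$.

### 3.2 Generic extreme vectors

**Lemma 3.5** *Let $\rho(y)=j<n$, and suppose that near $y$ the set $\Sigma_j$ is a $C^1$ manifold with tangent space $T$ at $y$.*

1. *Every $\varphi\in K^*$ with $\varphi(y)=0$ vanishes on $T$.*
2. *If $E\ni y$ is a face of rank $j+1$, then $T\cap\operatorname{lin}E$ is a hyperplane of $\operatorname{lin}E$, tangent at $y$ to the relative boundary of $E$. The image of $E$ in $V/T$ is a ray, and only $\operatorname{face}(y)$ maps to zero.*

**Proof** Statement 1 holds because $y$ minimizes $\varphi$ on $\Sigma_j$. In particular, a functional $\psi$ exposing $\operatorname{face}(y)$ vanishes on $T$, so $E\not\subset T$.

The relative boundary of $E$ lies in $\Sigma_j$. Near $y$ it is the graph of a convex function over a hyperplane of $\operatorname{lin}E$. The graph of the directional derivative of this function lies in the proper subspace $T\cap\operatorname{lin}E$, so it equals that subspace. The last assertion follows since $\psi>0$ on $E\setminus\operatorname{face}(y)$. □

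**Lemma 3.6** *Let $M$ be a manifold as in (2.1). Suppose that for each $p\in M$ some linear functional is nonnegative on $M$ and vanishes there exactly on the ray of $p$. Then for all $p$ in an open dense subset of $M$, we have $B_p(v)\ne0$ for every $v\in T_p\setminus\mathbb Rp$.*

**Proof** The condition is open. Given $p$, let $\psi$ be the corresponding functional. Let $M_1$ be the section of $M$ by an affine hyperplane through $p$ that misses $0$. Maximize $\|z\|^2-\lambda\psi(z)$ over a small compact neighborhood of $p$ in $M_1$. As $\lambda\to\infty$ the maximizers $z$ tend to $p$, so they are eventually interior.

At such a $z$, the functional $2z-\lambda\psi$ annihilates the tangent space of $M_1$. A curve in $M_1$ through $z$, with velocity $v\neq0$ and acceleration $a$, satisfies
$$2\|v\|^2+\langle 2z-\lambda\psi,a\rangle\le0 .$$
So $a$ is not tangent to $M_1$. Being parallel to the hyperplane, it is not tangent to $M$ either. Thus $B_z(v)\ne0$. □

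For a tuple $R$ of smooth points of $X$, put $T_R=\sum_{r\in R}T_r$, and let $\pi_R:V\to V/T_R$ be the projection. The next lemma is the only place where (a) and (b) are treated separately.

**Lemma 3.7** *There is a nonempty, tame, relatively open set $U\subset X$, invariant under positive scaling, which is a $C^2$ manifold of constant dimension $d$ and has the following properties.*

1. *Every nonempty open subset of $U$ spans $V$.*
2. *For $1\le j\le n-1$, we have $\dim T_R=\dim\Sigma_j$ on an open dense subset of $U^j$.*
3. *Let $p\in U$, and let $Q$ be a polynomial on $V/T_p$. If $Q\circ\pi_p$ vanishes on a nonempty open subset of $U$, then it vanishes on $X$.*
4. *$(n-1)d\ge N$.*

**Proof** *Case (b).* Let $U$ consist of the nonsingular points of the real Zariski closure of $X$ that are interior to $X$ in that variety. Every nonempty open subset of $U$ is Zariski dense, which gives 1 and 3. The map $(p_1,\dots,p_j)\mapsto\sum p_i$ has its maximal rank outside a proper subvariety. This rank is the dimension of the Zariski closure of $\Sigma_j$, which gives 2. Statement 4 is assumed.

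*Case (a).* Let $U$ be the set of points $p$ near which $X$ is a $C^2$ manifold and at which $B_p(v)\ne0$ for all $v\in T_p\setminus\mathbb Rp$. By Lemma 3.6, $U$ is open and dense in $X$.

Fix $p\in U$. Let $r\in X$ lie off the ray of $p$, and put $L=\operatorname{face}(p+r)$. This face has rank two, so its dimension $\ell$ is at least $3$, and its relative boundary is $(X\cap L)\cup\{0\}$. By Lemma 3.5, $\tau=T_p\cap\operatorname{lin}L$ is the tangent hyperplane of this boundary at $p$, and $\pi_p(L)$ is the ray through $\pi_p(r)\ne0$.

The span of any neighborhood of $p$ in $X$ thus contains $\tau$ and a point of $L\setminus\tau$. Hence it contains $r$. This proves 1.

By (2.1), $B_p(v)$ is a positive multiple of $\pi_p(r)$ for every $v\in\tau\setminus\mathbb Rp$. Such $v$ exist because $\ell\ge3$. Therefore
$$\pi_p(X)\subset B_p(T_p), \tag{3.2}$$
and the fiber of $B_p$ over $\pi_p(r)$ has dimension at least $\ell-2$.

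The fiber of $\pi_p|_X$ over $\pi_p(r)$ lies in $L$, since a functional exposing $L$ vanishes on $T_p$. It meets each ray at most once, so its dimension is at most $\ell-2$.

Now let $O\subset U$ be nonempty, tame and open. Split $O\setminus\mathbb Rp$ according to the value of $\ell$ and compare the two bounds on fibers. This gives
$$\dim T_p\ \ge\ \dim B_p^{-1}(\pi_p(O))\ \ge\ \dim O .$$
As $p$ and $O$ are arbitrary, $U$ has constant dimension $d$. Moreover,
$$\pi_p(O)\supset B_p(\Omega)\quad\text{for some nonempty open }\Omega\subset T_p. \tag{3.3}$$
Statement 3 follows from (3.3) and (3.2), applied to the polynomial $Q\circ B_p$.

For 2, note that the maximum of $\dim T_R$ over $U^j$ is $\dim\Sigma_j$, because $U$ is dense in $X$. The maximizing tuples form an open set. We must show that it is dense, and may assume $j\ge2$.

Take nonempty tame open sets $O_2,\dots,O_j\subset U$, and consider the polynomial map $(v_2,\dots,v_j)\mapsto\sum B_p(v_i)$. By (3.2) and (3.3), the set $\pi_p(O_2+\dots+O_j)$ lies in its image and contains the image of a nonempty open set. So its dimension does not depend on the $O_i$. Consequently the maximum of $\dim T_R$ over $\{p\}\times O_2\times\dots\times O_j$ does not depend on the $O_i$ either.

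It follows that if $p$ occurs in a maximizing tuple, then maximizing tuples are dense in $\{p\}\times U^{j-1}$. In particular, a dense set of points occur in maximizing tuples. Applying the same statement to each of these points proves 2.

Finally, for $p,r\in U$ on different rays, $T_p$ and $T_r$ both contain hyperplanes of $\operatorname{lin}L$. Since $\ell\geq3$, they intersect nontrivially. By 2 and (3.1), $N-1<(n-1)d$. □

From now on, *generic* means belonging to a suitable open dense subset of $U^j$. When choosing a generic tuple, we also require all its subtuples, in every order, to be generic. For a tame condition it suffices to check density.

**Lemma 3.8**

1. *A generic $n$-tuple is independent. For generic $S\in U^{n-1}$, the space $T_S$ is the kernel of a functional exposing $F_S$.*
2. *For $0\le j\le n-2$ and generic $R\in U^j$, the map $\pi_R$ sends each face of rank $j+1$ containing $R$ onto a ray.*
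3. *For $0\le j\le n-3$ and generic $(R,p)\in U^{j}\times U$, the vector $B_p(v)$ is nonzero modulo $T_R+T_p$ for all $v\in T_p\setminus(T_R+\mathbb Rp)$.*

**Proof** 1. Proper faces are nowhere dense in $U$ by Lemma 3.7(1), which gives independence. A functional exposing $F_S$ vanishes on $T_S$, and $\dim T_S=\dim\partial K=N-1$.

2\. The points near which $\Sigma_j$ is not a manifold form a set of dimension less than $\dim\Sigma_j$. By Lemma 3.7(2), the sum of a generic tuple $R$ avoids this set, and the tangent space of $\Sigma_j$ there is $T_R$. Apply Lemma 3.5.

3\. Near a generic $p$, the map $\pi_R|_U$ has constant rank and does not vanish. So it maps a conic neighborhood of $p$ submersively onto a manifold $M$. By 2, the functionals exposing the faces $F_R\vee p'$ expose the rays of $M$. The second fundamental form of $M$ at $\pi_R(p')$ is induced by $B_{p'}$. Apply Lemma 3.6. □

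### 3.3 Quadrics

The next lemma is independent of $K$. It uses positivity to bound the degree of a hypersurface.

**Lemma 3.9** *Let $B:T\to W$ be a homogeneous quadratic map between real vector spaces, whose image spans $W$. Let $Z$ be the complex Zariski closure of $B(T)$. Assume that:*

1. *both $Z$ and its dual variety $\Gamma$ are hypersurfaces;*
2. *for every $v\in T$ there is a nonzero $\varphi\in W^*$ with $\varphi\circ B\ge0$ on $T$ and $\varphi(B(v))=0$.*

*Then a nonzero real quadratic form vanishes on $Z$.*

**Proof** Let $w=\dim W$, and let $M(\varphi)$ be the symmetric matrix of $\varphi\circ B$. The map $\varphi\mapsto M(\varphi)$ is linear and injective, so $C=\{\varphi:M(\varphi)\succeq0\}$ is a closed pointed cone.

Call a real or complex $v$ *regular* if the derivative of $B$ at $v$ has its maximal rank $w-1$. For regular $v$, the set $\ell_v=\{\varphi:M(\varphi)v=0\}$ is a line. These lines are Zariski dense in $\Gamma$, even if only real $v$ are used. By assumption 2, for real regular $v$ the line $\ell_v$ is spanned by an element of $C$.

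The variety $\Gamma$ is not a hyperplane. Otherwise its dual $Z$ would be a line, so $w=2$, and $B(T)$ would not span $W$. Hence $\Gamma$ spans $W^*$, and $C$ has an interior point $e$.

The kernel of $M(e)$ is the common kernel of all the $M(\varphi)$, and it contains no regular vector. After factoring it out, $\det M(\varphi)$ is hyperbolic with respect to $e$ and vanishes on $\Gamma$. The irreducible equation $\gamma$ of $\Gamma$ can be taken real, since real points are dense in $\Gamma$. It divides this determinant, so $\gamma$ is hyperbolic with respect to $e$.

By Chevalley's theorem, the complex lines $\ell_v$ cover $\Gamma\setminus\Gamma'$ for some algebraic cone $\Gamma'$ of dimension at most $w-2$. Let $\varphi\in\Gamma\setminus\Gamma'$ be real. The complex kernel of $M(\varphi)$ contains a regular vector. This kernel is defined over $\mathbb R$ and regularity is Zariski open, so it contains a real regular vector. Therefore $\varphi\in\pm C$. As $M(\varphi)$ kills a regular vector, in fact $\varphi\in\pm\partial C$.

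By hyperbolicity, a general real plane through $e$ meets $\Gamma$ in $\deg\gamma$ distinct real lines, and none of them lies in $\Gamma'$. But such a plane meets $\partial C$ in only two rays. Thus $\deg\gamma=2$. The dual variety of a real quadric lies in a real quadric. □

**Theorem 3.10** *For generic $R\in U^{n-2}$ there is a nonzero quadratic form on $V/T_R$ that vanishes on $\pi_R(X)$.*

**Proof** Take a generic $S=(p_1,\dots,p_{n-1})$. Write $p=p_1$, $q=p_{n-1}$ and $R=S\setminus q$. Let $W=V/T_R$ and $w=\dim W$. Let $B:T_p\to W$ be $B_p$ followed by the projection to $W$.

*Step 1: $\pi_R(q)\in B(T_p)$.* Let $I$ be a subtuple of $S$ containing $p$, and put $I'=I\setminus p$. By Lemma 3.8(2), a point of $U$ near $p$ lies in $F_I$ exactly when $\pi_{I'}$ maps it to the ray of $\pi_{I'}(p)$. The map $\pi_{I'}|_U$ has constant rank near $p$. So near $p$ the set $X\cap F_I$ is a manifold $M_I$, with tangent space
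$$\mathbb Rp\oplus(T_p\cap T_{I'}).$$
By Lemma 3.7(2), its dimension depends only on $|I|$.

By Lemma 3.7(4), the sum of the spaces $T_{p_i}$ is not direct. So one of them meets the sum of the others, and by Lemma 3.7(2) each of them does. Hence $\dim M_S\ge2$.

Suppose that $\dim M_R=\dim M_S$. Then near $p$ we have $M_S=M_{S\setminus p_i}$ for every $i\ge2$. So $M_S$ lies in $\bigcap_{i\ge2}F_{S\setminus p_i}$, which is the ray of $p$. This is a contradiction.

Consequently $M_S$ has a tangent vector $v\notin T_{R\setminus p}+\mathbb Rp$. By Lemma 3.8(3), $B(v)\ne0$. Since $\pi_R(M_S)$ lies in the ray of $\pi_R(q)$, (2.1) shows that $B(v)$ is a positive multiple of $\pi_R(q)$. Rescaling $v$ completes Step 1.

Now keep $R$ fixed. Step 1 applies to all $q$ in a small open set $O\subset U$. The map $\pi_R|_O$ has rank $w-1$. Thus $B(T_p)$ contains a hypersurface $\pi_R(O)$, and it spans $W$ by Lemma 3.7(1).

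*Step 2: positivity.* By (2.1), every $\varphi\in K^*$ that vanishes on $T_R$ satisfies $\varphi\circ B\ge0$.

Given $v\in T_p$, choose a curve $p(t)=p+tv+o(t)$ in $U$. The $n-1$ vectors consisting of $R$ and $p(t)$ lie in a proper face. So some unit vector $\varphi_t\in K^*$ vanishes on them, and hence on $T_R$. By (2.1),
$$0=\varphi_t(p(t))=t^2\varphi_t(B(v))+o(t^2).$$
Any limit point of $\varphi_t$ as $t\to0$ satisfies assumption 2 of Lemma 3.9.

*Step 3: dimensions.* By Step 2, the derivative of $B$ has rank at most $w-1$ everywhere. With Step 1, this shows that the Zariski closure $Z$ of $B(T_p)$ is a hypersurface. Shrink $O$ so that $\pi_R(O)$ consists of smooth points of $Z$.

For $q\in O$, the normal to $Z$ at $\pi_R(q)$ is the functional exposing $F_R\vee q$. By Lemma 3.8(2), this normal determines the ray of $\pi_R(q)$. So the normal lines fill a set of dimension $w-1$, and the dual variety of $Z$ is a hypersurface.

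Lemma 3.9 gives a nonzero quadratic form vanishing on $\pi_R(O)$. Since $T_p\subset T_R$, Lemma 3.7(3) shows that it vanishes on $\pi_R(X)$. □

### 3.4 The determinant

Say that a form $g$ is *affine along $X$* if $D_x^2g=0$ for all $x\in X$. All derivatives of such a form are again affine along $X$. We need two further observations.

First, differentiating $D_x^2g=0$ with respect to $x$ gives
$$D_vD_ag=0\qquad(a\in U,\ v\in T_a). \tag{3.4}$$
Second, $g(\sum t_ip_i)$ has degree at most one in each $t_i$ when all $p_i\in X$. By homogeneity,
$$g=0\text{ on }\Sigma_{m-1}\quad\text{if }\deg g=m\ge1. \tag{3.5}$$

**Theorem 3.11** *There is a nonzero form $h$ of degree $n$ that is affine along $X$.*

**Proof** Choose a finite set $G\subset U$ that contains $n$ disjoint linear bases of $V$, and in which every tuple of at most $n$ distinct points is generic. This is possible because the first requirement is open and the second is dense.

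For $R\subset G$ with $|R|\le n-1$, the set $G\setminus R$ contains a basis of $V$. Let $\mathcal H_R$ be the space of forms $g$ of degree $n-|R|$ that are affine along $X$ and satisfy $D_vg=0$ for all $v\in T_R$. We prove by downward induction on $|R|$ that
$$\dim\mathcal H_R=1,\quad\text{and }D_a\text{ is injective on }\mathcal H_R\text{ for each }a\in G\setminus R .$$

For $|R|=n-1$ this is Lemma 3.8(1). Let $|R|\le n-2$. By (3.4), $D_a$ maps $\mathcal H_R$ into $\mathcal H_{R\cup a}$.

Suppose that $g\in\mathcal H_R$ and $D_ag=0$. For every other $b\in G\setminus R$ we have $D_aD_bg=0$, so $D_bg=0$ by induction. Thus $g=0$. This proves injectivity, and also $\dim\mathcal H_R\le1$.

It remains to find a nonzero element of $\mathcal H_R$. For $|R|=n-2$, Theorem 3.10 provides one. Let $|R|\le n-3$, and let $\mathcal B\subset G\setminus R$ be a basis of $V$. Choose a nonzero $g_a\in\mathcal H_{R\cup a}$ for each $a\in\mathcal B$.

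For distinct $a,b\in\mathcal B$, both $D_bg_a$ and $D_ag_b$ span $\mathcal H_{R\cup\{a,b\}}$. So $D_bg_a=\lambda_{ab}D_ag_b$, with $\lambda_{ab}\lambda_{ba}=1$. For distinct $a,b,c$ we get
$$0\ne D_cD_bg_a=\lambda_{ab}D_aD_cg_b=\lambda_{ab}\lambda_{bc}D_bD_ag_c=\lambda_{ab}\lambda_{bc}\lambda_{ca}D_cD_bg_a .$$
Thus $\lambda_{ab}\lambda_{bc}\lambda_{ca}=1$.

Fix $o\in\mathcal B$, and replace $g_a$ by $\lambda_{oa}g_a$ for $a\neq o$. Then $D_bg_a=D_ag_b$ for all $a,b\in\mathcal B$. Hence there is a form $g$ with $D_ag=g_a$ for all $a\in\mathcal B$.

For $v\in T_R$ and $x\in X$, the forms $D_vg$ and $D_x^2g$ have positive degree, and all their derivatives along $\mathcal B$ vanish. So they are zero, and $g\in\mathcal H_R$. This completes the induction. Take $h$ to span $\mathcal H_\emptyset$. □

### 3.5 Hyperbolicity

For $R=(r_1,\dots,r_j)\in U^j$, put $h_R=D_{r_1}\cdots D_{r_j}h$. By (3.4), $h_R$ is invariant under translation by $T_R$.

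**Lemma 3.12** *For $0\le j\le n-1$, $R\in U^j$ and $p,q\in U$, we have $\Delta_{pq}h_R\ge0$ on all of $V$.*

**Proof** We use downward induction on $j$. By continuity we may assume that $(R,p,q)$ is generic.

If $j=n-1$, then $h_R$ is linear and vanishes on $T_R$. By Lemma 3.8(1) it is a multiple of an element of $K^*$. So $\Delta_{pq}h_R=h_R(p)h_R(q)\ge0$.

Let $m=n-j\ge2$, and put $P=\Delta_{pq}h_R$. Direct differentiation gives $D_pP=D_qP=0$. Also, $P$ is invariant under $T_R$.

For $r\in U$, the polynomial $t\mapsto P(x+tr)$ has degree at most two. Its $t^2$ coefficient is $(\Delta_{pq}D_rh_R)(x)$, which is nonnegative by induction. Since $D_pP=0$, it follows that
$$D_{r-p}^2P\ge0,\qquad D_{r-p}^3P=0 .$$
Rescaling and letting $r\to p$ gives $D_v^2P\ge0$ and $D_v^3P=0$ for all $v\in T_p$. In coordinates on $T_p$ we can therefore write
$$P(x+v)=\begin{pmatrix}1\\ v\end{pmatrix}^{t}\widehat M_x\begin{pmatrix}1\\ v\end{pmatrix},\qquad \widehat M_x=\begin{pmatrix}P(x)&l_x^t\\ l_x&M_x\end{pmatrix},\qquad M_x\succeq0,$$
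where all entries are polynomials in $x$.

By (3.5), $h_R$ and its first derivatives vanish on $\Sigma_{m-2}$. Hence $P$ and its gradient vanish on $\Sigma_{m-2}$, and so on
$$Y=\Sigma_{m-2}+T_R+\mathbb Rq .$$
If $x\in Y+T_p$, then $\widehat M_x$ has a kernel vector of the form $(1,v)$. In that case $\operatorname{rank}\widehat M_x=\operatorname{rank}M_x$.

We claim that $Y+T_p$ has interior points. Complete $(R,p,q)$ to a generic $n$-tuple by adding $s_1,\dots,s_{m-2}$. By Lemma 3.8(1),
$$T_R+T_p+T_{s_1}+\dots+T_{s_{m-2}}+\mathbb Rq=V .$$
So the natural parametrization of $Y+T_p$ is a submersion at some point, which proves the claim.

The polynomial matrices $\widehat M_x$ and $M_x$ thus have equal ranks on a nonempty open set. Hence they have equal ranks on a Zariski open dense set. At such points, $M_x\succeq0$ implies $\widehat M_x\succeq0$, so $P(x)\ge0$. By continuity, $P\ge0$ everywhere. □

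**Proof of Theorem 3.3** Only the "only if" part remains. Choose a linear basis $b_1,\dots,b_N$ of $V$ in $U$. By Lemma 3.12 with $j=0$, and by Theorem 2.1, $h$ is hyperbolic with respect to $e=\sum b_i\in\operatorname{int}K$. Let $\Lambda$ be its hyperbolicity cone.

By (3.1) and (3.5), $h$ vanishes on $\partial K$. Hence $\Lambda\subset K$.

For $x\in X$, the polynomial $h(e+tx)$ has degree at most one. So $x$ has at most one nonzero eigenvalue, and one of $\pm x$ lies in $\Lambda$. Since $-x\notin K$, we conclude that $x\in\Lambda$ and that $x$ has $h$-rank exactly one. As $X$ generates $K$, we obtain $K=\Lambda$. □

### 3.6 Examples

The real, complex and quaternionic semidefinite cones of order at least three satisfy (a).

The theorem also covers cones whose face lattice is not modular. Let $J$ be a nonsingular indefinite matrix of order $n\geq3$, and consider
$$\{Z\succeq0:\operatorname{tr}JZ=0\}.$$
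Its extreme rays have rank one, so it is a pivot cone. For complex Hermitian matrices, its faces have dimension $r^2$ or $r^2-1$, so it satisfies (a). For real matrices, $\dim X=n-1$ and $N=n(n+1)/2-1$, so it satisfies (b) when $n\ge4$.

The next example shows that the bounds in Theorem 3.3 are sharp.

**Theorem 3.13** *For every $n\ge2$ there is a semialgebraic pivot cone of rank $n$ that is not a rank-one generated hyperbolicity cone, although $X$ has an irreducible Zariski closure and $(n-1)\dim X=N-1$. For $n=2$ it has no face of dimension two.*

**Proof** Let $N=2n-1$, and let $K$ be generated by the curve
$$z(\theta)=\big(1+\epsilon\cos2n\theta,\ \cos\theta,\ \sin\theta,\ \dots,\ \cos(n-1)\theta,\ \sin(n-1)\theta\big).$$
For $\epsilon=0$, a nonzero linear combination of the coordinates has at most $2n-2$ zeros on the circle, counted with multiplicity. By compactness and Hurwitz's theorem, the same holds for small $\epsilon>0$.

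Given $n-1$ distinct angles, some nonzero combination has double zeros at all of them. It has no other zeros, and so has constant sign. Conversely, a nonzero nonnegative combination has at most $n-1$ distinct zeros. Thus the proper faces of $K$ are exactly the simplicial cones spanned by at most $n-1$ points of the curve. So $K$ is a pivot cone of rank $n$, and $X$ is the cone over an irreducible curve.

Let $z_0$ be the first coordinate. Comparing the highest frequencies shows that a quadratic form vanishing on the curve contains no term $z_0^2$, and then no term $z_0z_i$.

Suppose that $K$ is rank-one generated for a hyperbolic form $h$. Then $h$ is affine along $X$ and has degree $m\ge2$. Every derivative of $h$ of order $m-2$ is a quadratic form vanishing on $X$, so it does not depend on $z_0$. Hence $h$ does not depend on $z_0$, and $K$ contains a line. This is a contradiction. □

The case $n=2$ shows that (a) needs $n\ge3$. The cases $n\geq3$ show that (a) needs a condition on the faces, and that the inequality in (b) cannot be relaxed.

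## 4 Algorithms

In this section $K$ is a pivot cone satisfying the assumptions of Theorem 3.3, and $h$ is its polynomial, with the sign chosen so that $h>0$ on $\operatorname{int}K$.

### 4.1 The linesearch

**Corollary 4.1** *Let $x$ be a basic solution of rank $r$, and $(u,g)$ an elementary direction at $x$. Let $z$ be a sum of $n-r$ extreme vectors such that $x+z\in\operatorname{int}K$. Then*
$$\alpha\mapsto h(x+z+\alpha u)$$
*is a real-rooted polynomial of degree at most $r$. Its smallest positive root is the maximal feasible step along $u+g$. If it has no positive root, the step is unbounded.*

**Proof** Let $F=\operatorname{face}(x)$. Each summand of $z$ raises the rank by one. Repeated use of Lemma 3.2(2) shows that for $y\in\operatorname{lin}F$ we have $y+z\in K$ if and only if $y\in F$. So the maximal step is the value of $\alpha$ at which $x+z+\alpha u$ reaches $\partial K$. This is the first positive zero of $h$ on that line.

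The roots are real because $x+z\in\operatorname{int}K$. The coefficients of $\alpha^k$ with $k>r$ are polynomials in $u$. They vanish for $u\in F$, hence for all $u\in\operatorname{lin}F$. □

In LP this polynomial is a multiple of $\prod_{x_i>0}(x_i+\alpha u_i)$. In semidefinite programming it is a multiple of the determinant of $x+\alpha u$ on the range of $x$.

### 4.2 A barrier

**Corollary 4.2** *The function $-\log h$ is a self-concordant barrier for $K$ with parameter $n$. No self-concordant barrier for $K$ has a smaller parameter.*

**Proof** The first statement is Güler's theorem on hyperbolic polynomials [9].

For the second, let $p_1,\dots,p_n$ be independent extreme vectors. On their span, a functional exposing the face generated by all of them except $p_i$ is a positive multiple of the $i$th coordinate. So this span meets $K$ in a copy of $\mathbb R^n_+$, and it contains interior points of $K$. A barrier for $K$ restricts to a barrier for $\mathbb R^n_+$, whose parameter is at least $n$ [14, Proposition 2.3.6]. □

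## 5 Conclusion

For cones of rank at least three satisfying (a) or (b), we have shown that three properties coincide:

- The linesearch of an elementary pivot can be done in the current face.
- The extreme rays satisfy basis exchange.
- The cone is a rank-one generated hyperbolicity cone.

Within these two classes, a cone that supports the ratio test of the simplex method therefore also has an optimal hyperbolic barrier.

The results concern a single pivot. They make no claim about the convergence of a simplex-type method, or about the cost of evaluating $h$. Two geometric questions remain open here:

- Whether tameness can be removed from (a).
- How to describe the remaining pivot cones, including those whose extreme rays form several algebraic components.
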